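\documentclass[acmsmall,nonacm]{acmart}

\begin{document}

\title{Bounding the Cost of Network Compression Through a Probabilistic Latent Space: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pruning makes a deep neural network (DNN) cheaper, and a theory of pruning should say how much performance is lost. Mozafarinia and Yasaei Sekeh attach a latent distribution to the weights of each layer. Their main theorem states that if, in a single layer, the Kullback--Leibler divergence between the original and pruned distributions is at most $\epsilon<2$, then the performance difference is at most an increasing function $g(\epsilon)$. We prove this theorem from one scalar inequality and one application of Cauchy--Schwarz, with no induction over layers. The proof gives $g$ in closed form for all $\epsilon<9/4$, and it needs neither a latent space of finite volume nor regular densities. When only the observed layer is pruned, $g(\epsilon)=O(\epsilon)$, in place of $O(\sqrt{\epsilon})$. When other layers are pruned too, $g$ has a constant term, and a two-weight example shows that such a term is unavoidable.
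\end{abstract}

\maketitle

\section{Introduction}
Large DNNs are costly to store and to evaluate, and a common remedy is to set many of their weights to zero~\cite{han}. To study the effect of this operation, Mozafarinia and Yasaei Sekeh~\cite{MY} regard the weights $\omega^{(l)}$ of layer $l$ as the parameter of a latent distribution $P_{\omega^{(l)}}$. A layer has their AP3 property if pruning moves this distribution little in Kullback--Leibler (KL) divergence. Their main result~\cite[Theorem~3.5]{MY} concerns an $L$-layer network $F^{(L)}$ with trained weights $\omega^*$ and its sparse version $\widetilde F^{(L)}$ with weights $\widetilde\omega^*=m^*\odot\omega^*$. For any layer $l$ and $0<\epsilon<2$, it asserts that
\begin{equation}\label{eq:claim}
KL(P_{\omega^{*(l)}}\|P_{\widetilde\omega^{*(l)}})\le\epsilon
\quad\Longrightarrow\quad
D(F^{(L)},\widetilde F^{(L)})\le g(\epsilon),
\end{equation}
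where $D$ is the absolute difference of the two risks and $g$ is increasing.

If $g$ could depend freely on the two networks, then $g(\epsilon)=D+\epsilon$ would do. The substance of (\ref{eq:claim}) is therefore in the form of $g$. In~\cite{MY} it is built from the curvature of the loss, the latent covariances, the norms of the layers, and regularity constants of the latent densities. We prove (\ref{eq:claim}) with an explicit $g$ that uses only the first three.

{\it Core idea of the proof:} The original argument carries AP3 from layer $l$ to layer $L$, one layer at a time. The step to layer $k$ bounds $\|\omega^{*(k)}-\widetilde\omega^{*(k)}\|^2$ by a function of $\epsilon$ plus a constant that is at least $\|\omega^{*(k)}\|^2$. But a mask never moves a layer by more than its own norm, so the constant alone is already a bound, and the induction can be dropped. It remains to bound the displacement of layer $l$, which is a difference of two latent means. Cauchy--Schwarz with respect to the mixture $\frac13P_{\omega^{*(l)}}+\frac23P_{\widetilde\omega^{*(l)}}$ does this directly.

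{\it Why is this proof simpler?} Three parts of the argument in~\cite{MY} disappear.
\begin{itemize}
\item {\bf Induction over layers.} No functions are composed, and no intermediate divergence has to stay below $2$.
\item {\bf Auxiliary divergences.} Pinsker's inequality, the total variation bound of~\cite{nishiyamaTV}, and the comparison of KL with $\chi^2$ give way to one estimate. Its full proof is about as long as the usual proof of Pinsker's inequality alone.
\item {\bf Regularity of the latent space.} Finite volume, Lipschitz dependence of the densities on the weights, and bounded inverse moments of the densities are not used.
\end{itemize}

{\bf Main Contributions:} (1) We give a short, self-contained proof of (\ref{eq:claim}) for every layer and every $\epsilon<9/4$ (Theorem~\ref{thm:main}; the proof is Appendices~\ref{app:lemma} and~\ref{app:main}). (2) We recover the explicit last-layer bound of~\cite{MY} when no other layer is pruned, and show that it can fail otherwise. (3) We deduce the training bound of~\cite[Theorem~3.6]{MY} from the same estimate. The analytic tools are classical and are credited in Section~\ref{sec:related}.

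{\bf Notations.} Weights are vectors $\omega=(\omega^{(1)},\ldots,\omega^{(L)})\in\mathbb{R}^d$, and $\|\cdot\|$ is the Euclidean norm. A mask is a vector $m\in\{0,1\}^d$, and $\odot$ is the entrywise product. We write $A\preceq B$ if $B-A$ is positive semidefinite. Logarithms are natural.

\section{Problem Formulation}\label{sec:form}
Let $(\mathbf{X},Y)$ be a random input and its label. Following~\cite{MY}, the risk of the network with weights $\omega$ is $R(\omega):=\mathbb{E}\{Y\cdot\ell(\omega)\}$, where $\ell(\omega)$ is minus the weighted network output at $\mathbf{X}$. Risks are assumed finite. The particular form of the loss plays no role below.

\begin{definition}
{\it Performance Difference (PD)}~\cite{MY} - For networks $F^{(L)}$ and $\widetilde F^{(L)}$ with weights $\omega^*$ and $\widetilde\omega^*$, set $D(F^{(L)},\widetilde F^{(L)}):=|R(\omega^*)-R(\widetilde\omega^*)|$.
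\end{definition}

The latent distributions $P_{\omega^{*(l)}}$ and $P_{\widetilde\omega^{*(l)}}$ have means $\omega^{*(l)}$ and $\widetilde\omega^{*(l)}$, and finite covariance matrices $\Sigma$ and $\widetilde\Sigma$. This is the sense in which the weights are parameters in the proofs of~\cite[Appendix~A]{MY}. Nothing else is assumed about these distributions.

\begin{definition}
{\it Analogous-in-Probability Projected Patterns (AP3)}~\cite{MY} - Layer $l$ has AP3 at level $\epsilon$ if $KL(P_{\omega^{*(l)}}\|P_{\widetilde\omega^{*(l)}})\le\epsilon$.
\end{definition}

The risk enters only through a number $\Lambda>0$ such that
\begin{equation}\label{eq:curv}
|R(\omega)-R(\omega^*)|\le\frac{\Lambda}{2}\,\|\omega-\omega^*\|^2
\end{equation}
at the pruned weights $\omega$ under consideration. This is no restriction: there are finitely many masks, so for any risk a single $\Lambda$ works for all $\omega=m\odot\omega^*$.

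{\bf Example - Smooth Risk:} In the setting of~\cite{MY}, $\Lambda$ is a curvature. Suppose that $R$ is $C^2$ and that $\omega^*$ minimizes it over $\mathbb{R}^d$. Then $\nabla R(\omega^*)=0$, and Taylor's formula gives
\[
0\le R(\omega)-R(\omega^*)=\tfrac12(\omega-\omega^*)^T\,\nabla^2R(\xi)\,(\omega-\omega^*)
\]
for some $\xi$ on the segment from $\omega^*$ to $\omega$. Hence any positive upper bound for the eigenvalues of $\nabla^2R$ on that segment serves as $\Lambda$. It takes the place of the factor $\mathbb{E}\{Y\lambda_{max}\}$ that~\cite{MY} obtains by approximating $\ell$ with a quadratic.

\section{Theoretical Analysis}
We first turn a bound on the divergence into a bound on the distance between means, and then apply it to pruning and to training. Complete proofs are in Appendix~\ref{app}.

\subsection{Performance Difference Bounds}
\begin{lemma}\label{lem}
Let $P$ and $Q$ be distributions on $\mathbb{R}^n$ with means $\mu_P,\mu_Q$ and covariance matrices $\Sigma_P,\Sigma_Q$. Put $\delta:=\|\mu_P-\mu_Q\|$, and let $v>0$ satisfy $\Sigma_P+2\Sigma_Q\preceq3vI$. Then
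\begin{equation}\label{eq:key}
\delta^2\le 2\,KL(P\|Q)\,\Big(v+\frac29\,\delta^2\Big).
\end{equation}
\end{lemma}
\textbf{Proof sketch of Lemma~\ref{lem}:} Write $\delta=\int h\,d(P-Q)$, where $h$ is the coordinate in the direction of $\mu_P-\mu_Q$, centered under $(P+2Q)/3$. Apply Cauchy--Schwarz with respect to this mixture. One factor is the variance of $h$, which is at most $v+\frac29\delta^2$. The other is at most $2KL(P\|Q)$ by a pointwise inequality.

\begin{theorem}\label{thm:main}
Let $F^{(L)}$ and $\widetilde F^{(L)}$ have weights $\omega^*$ and $\widetilde\omega^*=m^*\odot\omega^*$, and let $\Lambda$ satisfy (\ref{eq:curv}) at $\omega=\widetilde\omega^*$. Suppose that some layer $l\in\{1,\ldots,L\}$ has AP3 at level $\epsilon$, where $0\le\epsilon<9/4$. Choose $v>0$ with $\Sigma+2\widetilde\Sigma\preceq3vI$, and let $B_l$ be the sum of $\|\omega^{*(k)}\|^2$ over the pruned layers $k\ne l$. Then
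\begin{equation}\label{eq:main}
D(F^{(L)},\widetilde F^{(L)})\le g(\epsilon):=\frac{\Lambda}{2}\Big(B_l+\frac{18\,v\,\epsilon}{9-4\epsilon}\Big),
\end{equation}
and $g$ is strictly increasing on $[0,9/4)$.

The same holds for arbitrary weights $\widetilde\omega^*$, such as those obtained by fine-tuning, if $B_l$ is any upper bound for $\sum_{k\ne l}\|\omega^{*(k)}-\widetilde\omega^{*(k)}\|^2$. One such bound is $\sum_{k\ne l}(\|\omega^{*(k)}\|+\|\widetilde\omega^{*(k)}\|)^2$.
\end{theorem}
Since $9/4>2$, this proves (\ref{eq:claim}) on its whole range. For $l<L$, the function $g$ of~\cite{MY} also has a positive constant term built from norms of layers. Its other constants are unspecified, so we make a numerical comparison only with the explicit last-layer formula.

\begin{corollary}\label{cor}
In Theorem~\ref{thm:main}, suppose that the two networks differ only in layer $l$, that $0<\epsilon<2$, and that $C:=\operatorname{tr}\Sigma+\operatorname{tr}\widetilde\Sigma>0$. Then
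\begin{equation}\label{eq:compare}
D(F^{(L)},\widetilde F^{(L)})\le\frac{6\Lambda C\epsilon}{9-4\epsilon}
\le\frac{\Lambda\,C\sqrt{\epsilon/2}}{2\,(1-\sqrt{\epsilon/2})}.
\end{equation}
\end{corollary}
The last expression is the function $g^{(L)}$ of~\cite[Lemma~3.1]{MY}, with $\Lambda$ as its curvature factor. That lemma allows the earlier layers to differ as well. Section~\ref{sec:counter} shows that it does not hold in that generality.

\subsection{How Does AP3 Control Training?}
Lemma~\ref{lem} also gives the second theorem of~\cite{MY}. Here the latent distributions are attached to whole weight vectors, again as their means, and $v$ is chosen as in Lemma~\ref{lem} for the pair $P_{\omega^*},P_{\widetilde\omega^*}$.

Let $\widetilde\omega^0,\ldots,\widetilde\omega^T=\widetilde\omega^*=m^*\odot\omega^*$ be the training iterates, with networks $\widetilde F^{(L)}_t$. Let $\eta$ bound the length of each step, and put $\rho_t:=\|\widetilde\omega^t-\widetilde\omega^*\|$ and $\rho:=\max_t\rho_t$. The first hypothesis below is that of~\cite[Theorem~3.6]{MY}. The second is the consequence of density regularity on which its proof relies~\cite[Appendix~A.5]{MY}.

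\begin{theorem}\label{thm:train}
Suppose that, for some constant $K\ge0$,
\[
\big|KL(P_{\omega^*}\|P_{\widetilde\omega^*})-KL(P_{\widetilde\omega^*}\|P_{\widetilde\omega^t})\big|\le\epsilon_t
\qquad\hbox{and}\qquad
KL(P_{\widetilde\omega^*}\|P_{\widetilde\omega^t})\le K\rho_t^2 .
\]
Let $\Lambda$ satisfy (\ref{eq:curv}) at $\omega=\widetilde\omega^t$, and put $V:=v+\frac29\|\omega^*\|^2$. Then
\[
D(F^{(L)},\widetilde F_t^{(L)})\le 2\Lambda V\epsilon_t+\Lambda(1+2VK)\,\rho\,\eta\,(T-t).
\]
\end{theorem}

\section{Related Work}\label{sec:related}
The latent-space framework, AP3 and statement (\ref{eq:claim}) are due to Mozafarinia and Yasaei Sekeh~\cite{MY}, and theirs is the only earlier proof that we know of. Estimating the cost of pruning by a second-order expansion, as in (\ref{eq:curv}), goes back to LeCun, Denker and Solla~\cite{obd}.

We do not claim Lemma~\ref{lem} as a new inequality. Its proof is the textbook proof of Pinsker's inequality~\cite[Lemma~2.5]{tsybakov} with a test function inserted, and the scalar inequality (\ref{eq:scalar}) is usually credited to Kemperman~\cite{kemperman}. Applying Cauchy--Schwarz to a centered test function is the method of Hammersley~\cite{hammersley} and of Chapman and Robbins~\cite{chapman}. Nishiyama~\cite{nishiyamaKL} and Nishiyama and Sason~\cite{NS} integrate the resulting bound over all mixtures of $P$ and $Q$, and so obtain the optimal lower bound on KL for given means and variances. Lemma~\ref{lem} also follows from their integral bound by Jensen's inequality.

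Weighted Pinsker inequalities were developed by Bolley and Villani~\cite{BV}. A recent version with a short proof~\cite[Lemma~G.1]{SY} uses the measure $P+Q$. It leads to (\ref{eq:key}) with $\frac12\delta^2$ in place of $\frac29\delta^2$ and a larger variance term, and that inequality can be solved for $\delta$ only if $\epsilon<1$. What the present paper adds is the observation that the single mixture $(P+2Q)/3$ covers the whole range of (\ref{eq:claim}), and that no propagation between layers is needed.

\section{Examples}
We report no experiments. Instead, two exact computations test the two terms of (\ref{eq:main}).

\subsection{A Network with Two Weights}\label{sec:counter}
Take $L=2$, $\mathbf{X}=Y=1$, the activation $\sigma(u)=\sin^2(\pi u/2)$, and the output $\sigma(\omega^{(2)}\sigma(\omega^{(1)}\mathbf{X}))$. Then
\[
R(\omega)=-\sigma\big(\omega^{(2)}\sigma(\omega^{(1)})\big)\in[-1,0],
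\]
and $\omega^*=(1,1)$ is a global minimizer with risk $-1$. If either weight is zero, the risk is $0$. Hence pruning one weight is optimal among all networks with a zero weight, and fine-tuning the other does not help.

Fix $l\in\{1,2\}$ and prune the other layer. Layer $l$ is unchanged, so its divergence is $0$ for any latent family, including one of finite volume. Yet $D=1$. Every $g$ that satisfies (\ref{eq:claim}) here therefore has $g(\epsilon)\ge1$ for all $\epsilon>0$. So a constant term is necessary, even for $l=L$. In particular, the function $g^{(L)}$ of~\cite[Lemma~3.1]{MY}, which tends to $0$ with $\epsilon$, is not a valid bound in general once earlier layers are pruned.

\subsection{Gaussian Distribution with Quadratic Risk}
Let both latent distributions of layer $l$ be Gaussian with covariance $vI$. Their divergence is $\epsilon=\|\omega^{*(l)}-\widetilde\omega^{*(l)}\|^2/(2v)$. Let $R(\omega)=\frac{\Lambda}{2}\|\omega-\omega^*\|^2$, and suppose that every other pruned layer is set entirely to zero. For $\epsilon<9/4$,
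\[
D=\frac{\Lambda}{2}(B_l+2v\epsilon)=g(\epsilon)-\frac{4\Lambda v\,\epsilon^2}{9-4\epsilon}.
\]
Thus neither the value nor the slope of $g$ at $0$ can be improved in terms of $\Lambda$, $v$ and $B_l$ alone.

\section{Conclusion}
The AP3 performance bound follows from two facts. Small divergence limits the displacement of the observed layer, and a mask moves every other layer by at most its norm. This gives the theorem of~\cite{MY} with an explicit bound and fewer hypotheses.

{\bf Going ahead}, one may ask which structural assumptions let a single layer control the pruning error of the others. By Section~\ref{sec:counter}, smoothness together with optimality of the weights and the mask is not enough.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem}}\label{app:lemma}
For $x\ge0$, with $0\log0=0$,
\begin{equation}\label{eq:scalar}
(x-1)^2\le\tfrac23\,(x+2)\,(x\log x-x+1).
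\end{equation}
Indeed, the right side minus the left side vanishes at $x=1$ together with its derivative, and its second derivative is $\frac43(\log x+\frac1x-1)\ge0$ for $x>0$.

We may assume that $\delta>0$ and $KL(P\|Q)<\infty$, so that $r:=dP/dQ$ exists. Put
\[
w:=\frac{r+2}{3},\qquad u:=\frac{\mu_P-\mu_Q}{\delta},\qquad h(z):=u^T\Big(z-\frac{\mu_P+2\mu_Q}{3}\Big).
\]
Then $\mathbb{E}_P[h]=2\delta/3$ and $\mathbb{E}_Q[h]=-\delta/3$. Hence $\mathbb{E}_Q[(r-1)h]=\delta$ and
\[
\mathbb{E}_Q[wh^2]=\frac13\Big(u^T\Sigma_Pu+\frac{4\delta^2}{9}\Big)+\frac23\Big(u^T\Sigma_Qu+\frac{\delta^2}{9}\Big)\le v+\frac29\,\delta^2 .
\]
By Cauchy--Schwarz and (\ref{eq:scalar}),
\[
\delta^2\le\mathbb{E}_Q\Big[\frac{(r-1)^2}{w}\Big]\;\mathbb{E}_Q[wh^2]
\le2\,\mathbb{E}_Q[r\log r-r+1]\,\Big(v+\frac29\,\delta^2\Big).
\]
Since $\mathbb{E}_Q[r]=1$, the last expectation is $KL(P\|Q)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
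Put $\delta_k:=\|\omega^{*(k)}-\widetilde\omega^{*(k)}\|$. Lemma~\ref{lem} gives $\delta_l^2\le2v\epsilon+\frac49\epsilon\,\delta_l^2$, that is, $\delta_l^2\le18v\epsilon/(9-4\epsilon)$. An unpruned layer has $\delta_k=0$, and a pruned one has $\delta_k=\|(\mathbf{1}-m^{*(k)})\odot\omega^{*(k)}\|\le\|\omega^{*(k)}\|$. Thus $\sum_{k\ne l}\delta_k^2\le B_l$; for arbitrary $\widetilde\omega^*$ this holds by the choice of $B_l$. By (\ref{eq:curv}),
\[
D(F^{(L)},\widetilde F^{(L)})\le\frac{\Lambda}{2}\sum_{k=1}^{L}\delta_k^2\le\frac{\Lambda}{2}\Big(B_l+\frac{18v\epsilon}{9-4\epsilon}\Big).
\]
The right side is strictly increasing in $\epsilon$ because $\Lambda v>0$. \qed

\subsection{Proof of Corollary~\ref{cor}}
Here $B_l=0$. Since $\Sigma+2\widetilde\Sigma\preceq2CI$, we may take $v=2C/3$, which gives the first inequality in (\ref{eq:compare}). With $s:=\sqrt{\epsilon/2}\in(0,1)$, the second reads $24s^2/(9-8s^2)\le s/(1-s)$. Clearing denominators and dividing by $s$ turns this into $(4s-3)^2\ge0$. \qed

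\subsection{Proof of Theorem~\ref{thm:train}}
Put $\delta:=\|\omega^*-\widetilde\omega^*\|$, so that $\delta\le\|\omega^*\|$. Lemma~\ref{lem} and the two hypotheses give
\[
\delta^2\le2V\,KL(P_{\omega^*}\|P_{\widetilde\omega^*})\le2V(\epsilon_t+K\rho_t^2).
\]
By (\ref{eq:curv}) and the triangle inequality,
\[
D(F^{(L)},\widetilde F^{(L)}_t)\le\frac{\Lambda}{2}(\delta+\rho_t)^2\le\Lambda(\delta^2+\rho_t^2)\le2\Lambda V\epsilon_t+\Lambda(1+2VK)\rho_t^2 .
\]
Finally, $\rho_t\le\rho$ and $\rho_t\le\eta(T-t)$, so $\rho_t^2\le\rho\,\eta\,(T-t)$. \qed

\end{document}
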